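# Ballooning Bandits with Similar Arms: An Exact log* T Regret Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ballooning bandit with similar arms of Qi et al. (2024). An arm with a random mean arrives in each round, and a pull reveals the reward of every arm whose mean is within $\epsilon$ of the pulled one. We ask how often a learner must pull a bad arm when each pull returns a growing number of rewards. The answer is given by the iterated logarithm. If the best quality level is separated from the others, the optimal regret is $(c+o(1))\log^*T$, with a purely combinatorial constant $c$. When the graph is visible, $c$ is the sum of the gaps of its connected components. When it is hidden, $c$ is a gap-weighted domination number, for all but countably many $\epsilon$. One algorithm attains these constants and has regret $O(\sqrt{T\log T})$ for every compactly supported distribution of means. The law extends to every regular arrival rate faster than $\log t$, and we show that it fails at slower rates.

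## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly chooses among arms with unknown reward distributions. Lai and Robbins (1985) showed that a learner who does well on every instance needs order $\log T$ samples of each suboptimal arm. A fixed feedback graph lets several arms share the cost of these samples. This changes the coefficient of $\log T$, but in general not the order (Caron et al., 2012; Buccapatnam et al., 2014).

Qi et al. (2024) introduced a feedback graph generated by the means themselves: two arms are adjacent when their means differ by less than $\epsilon$. They combined it with the ballooning setting of Ghalme et al. (2021), where arms keep arriving. Their motivating example is a Q&A platform that wants to display the best of a growing list of answers.

Earlier work treats the arrivals as an obstacle. Under similarity feedback they are also a resource, because a pull in round $t$ returns order $t$ rewards from arms of about the same quality. This suggests a question: **what replaces the Lai–Robbins $\log T$ when each pull becomes more informative over time?**

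One inspection of a group of poor arms in round $t$ has error probability $e^{-\Omega(t)}$, so the next inspection can wait an almost exponential time. We prove that it cannot wait much longer, and we determine the least possible cost of an inspection. Our contributions are the following.

1. We prove lower bounds of order $\log^*T$ with explicit coefficients, for both visible and hidden graphs. Here $\log^*T$ is the number of times $\log_2$ must be applied to $T$ to reach a value at most $1$. The coefficients depend only on $\epsilon$ and the support of the distribution of means. No Kullback–Leibler divergence appears in them.

2. We give an algorithm, Climb-and-Audit, that attains these coefficients when the largest point of the support is isolated. This includes every finite set of quality levels. For any compact support, the same upper bound holds for the regret from pulls that are suboptimal by a fixed margin, and the ordinary regret is $O(\sqrt{T\log T})$.

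3. We treat general arrival rates. With $(\log t)^\beta$ arms in round $t$ and $\beta>1$, the same coefficients multiply $\log\log\log T/\log\beta$. For $\beta<1$ and a hidden, disconnected graph, the regret is at least of order $(\log T)^{\max\{\beta,1-\beta\}}$.

## 2 Related Works

Side observations were introduced by Mannor and Shamir (2011) and studied for stochastic rewards by Caron et al. (2012). Buccapatnam et al. (2014) bounded the coefficient of $\log T$ from below by a covering linear program and used such coverings to guide exploration. Degenne et al. (2018) showed that free extra observations can make the regret bounded. In our problem, observing a distant arm always costs a suboptimal pull.

The closest works are Qi et al. (2024, 2025). The first bounds the ballooning regret of C-UCB by $O(\log^2T/\Delta^2)$, where $\Delta$ is the smallest distance between two means. The second obtains $O(\sqrt{T\log T}\log T)$ for uniform and Gaussian means when the graph is known, and also gives algorithms for an unknown graph. For uniform means, our bound removes a factor $\log T$ and does not need the graph. Ghalme et al. (2021) and Zheng et al. (2026) study arriving arms without side observations.

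Xu et al. (2018) use the same unit interval graph as side information on a fixed set of arms, and pool rewards across similar arms. De Heide et al. (2021) consider a reservoir with an isolated best mean, as we do. They have no side observations and obtain regret of order $\log T$.

Several of our tools are borrowed. Exploring on a sparse deterministic schedule goes back to Robbins (1952). Moving a leader along a graph is standard in unimodal bandits (Combes and Proutière, 2014). Counting changes of the best arm follows Qi et al. (2024), and ignoring small gaps follows the lenient regret of Merlis and Mannor (2021). The function $\log^*$ appears in pure exploration as a number of rounds (Agarwal et al., 2017) or of stored arms (Assadi and Wang, 2020). We know of no earlier bandit model in which it is the optimal regret.

## 3 Problem Formulation

### 3.1 Ballooning Bandits with Similar Arms

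In round $t$, arms $1,\dots,n(t)$ are available. The function $n$ is known and nondecreasing, with $1\le n(t)\le t$. Qi et al. (2024) take $n(t)=t$.

The means $\mu(1),\mu(2),\dots$ are i.i.d. from an unknown distribution $\mathcal P$ with compact support $S$. We write $\mu^*=\max S$ and $W=\max S-\min S$. Rewards are $X_t(i)=\mu(i)+Z_t(i)$. Given the means, the $Z_t(i)$ are independent and $\frac12$-subGaussian, that is, $\mathbb E e^{\lambda Z}\le e^{\lambda^2/8}$. This includes rewards in $[0,1]$. Lower bounds are proved for Gaussian rewards, $Z_t(i)\sim\mathcal N(0,\frac14)$.

Pulling $i_t$ reveals the pair $(i,X_t(i))$ for every $i\le n(t)$ with $|\mu(i)-\mu(i_t)|<\epsilon$. Let $G_m$ be the similarity graph on the first $m$ arms. The graph is *visible* if the learner is given $G_{n(t)}$ before choosing $i_t$. It is *hidden* if the learner sees only the feedback of its pulls.

Let $\rho_t=\max_{i\le n(t)}\mu(i)-\mu(i_t)$. The regret and the lenient regret with tolerance $\xi\ge0$ are
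$$R_T(\mathcal P)=\mathbb E\sum_{t=1}^T\rho_t,\qquad R_T^\xi(\mathcal P)=\mathbb E\sum_{t=1}^T\rho_t\mathbf 1\{\rho_t>\xi\}.$$
Thus $R_T^0=R_T$. In all asymptotic statements, $\mathcal P$, $\epsilon$, $\xi$ and $n$ are fixed.

### 3.2 Arrival Rates and Admissible Policies

Put $F(j)=n(2^j)$.

**Assumption 3.1.** $F(j)/j\to\infty$, and there is an integer $v_0\ge1$ such that $F(j)/j$ is nondecreasing and at least $4$ for $j\ge v_0$.

Define
$$v_{l+1}=F(v_l),\qquad \Lambda(T)=\#\{l\ge0:v_l\le\log_2T\}.$$
Two examples are as follows.

- If $n(t)=\lceil t^\beta\rceil$ with $0<\beta\le1$, then $\Lambda(T)=\log^*T+O(1)$. Indeed, $v_{l+1}\le2^{v_l}$, while $y_l=\beta v_l/2$ eventually satisfies $y_{l+1}\ge2^{y_l}$.
- If $n(t)=\lceil(\log_2t)^\beta\rceil$ for large $t$, with $\beta>1$, then $\log v_l=\Theta(\beta^l)$. Hence $\Lambda(T)=\log\log\log T/\log\beta+O(1)$.

A policy may use the horizon $T$. We call it *admissible* if, for every compactly supported $\mathcal P$, there are $\eta\in(0,1)$ and $K$ such that its regret after $t$ rounds, when run with horizon $T$, satisfies
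$$R_t(\mathcal P)\le K\big(t^{1-\eta}+\Lambda(T)\big)\qquad\text{for all }t\le T.\tag{1}$$
Any horizon-free policy with polynomially sublinear regret on each $\mathcal P$ is admissible.

## 4 Fast Ballooning Environments

Assumption 3.1 holds throughout this section. We first define the two coefficients. We then prove the lower bounds and give an algorithm that matches them.

**Components and Dominating Sets.** Join two points of $S$ when their distance is less than $\epsilon$. Let $C^*$ be the connected component containing $\mu^*$. A set $D$ *dominates $V$ with radius $r$* if every point of $V$ is at distance less than $r$ from some point of $D$. When $V=S$, we also say that $D$ is *$r$-dense*. Define
$$\kappa=\sum_{\text{components }C}(\mu^*-\max C),\qquad 
\gamma_r=\inf\Big\{\sum_{x\in D}(\mu^*-x):D\subseteq S\text{ finite and }r\text{-dense}\Big\}.$$
Put $\underline\gamma_\epsilon=\gamma_\epsilon$ if $S$ is finite, and $\underline\gamma_\epsilon=\lim_{\delta\downarrow0}\gamma_{\epsilon+\delta}$ otherwise. Finally, let $A=W/\epsilon+2$.

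**Proposition 4.1.**

1. The components are the compact pieces obtained by cutting $S$ at its gaps of length at least $\epsilon$. There is $\delta_0\in(0,\epsilon/4)$ such that every finite $\delta_0$-dense $V\subseteq S$ has as its components exactly the sets $V\cap C$, all nonempty.
2. An independent subset of $S$ has at most $A$ points. So does any inclusion-minimal subset of $S$ that dominates a given set with a radius $r\ge\epsilon$.
3. For each $\mathcal P$, we have $\underline\gamma_\epsilon=\gamma_\epsilon$ for all but countably many $\epsilon$.

The proof is in Appendix B.

### 4.1 Lower Bounds

**Theorem 4.2.** Let rewards be Gaussian and let $0\le\xi<\epsilon$. For every admissible policy and every compactly supported $\mathcal P$,
$$\liminf_{T\to\infty}\frac{R_T^\xi(\mathcal P)}{\Lambda(T)}\ge
\begin{cases}\kappa&\text{if the graph is visible},\\ \underline\gamma_\epsilon-A\xi&\text{if the graph is hidden}.\end{cases}$$

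The proof uses two lemmas, proved in Appendix C. They hold for every policy and every arrival rate. The first is a change of measure in the manner of Lai and Robbins. It uses the fact that a component can be moved to the top without changing the graph.

**Lemma 4.3.** Let $C\ne C^*$ be a component and let $z=W+\epsilon$. Obtain $\mathcal P'$ from $\mathcal P$ by translating $C$ by $z$. Let $O_C(t)$ count the rewards observed by round $t$ from arms with mean in $C$. In both graph models, for even $t$ and $0\le x\le t/4$,
$$\mathbb P\big(O_C(t)\le x\big)\le e^{2z^2x}\sqrt{\frac{4R_t(\mathcal P')}{\epsilon t}}+(1-\mathcal P(C))^{n(t/2)}.$$

The second uses the fact that, with a hidden graph, any unobserved arm might be better than all observed ones. Write $\mu(i)=Q(U_i)$, where $Q$ is the quantile function of $\mathcal P$ and the $U_i$ are i.i.d. uniform on $(0,1)$. A pull *touches* an interval $I\subseteq(0,1)$ if its mean is at distance less than $\epsilon$ from some point of $Q(I)$.

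**Lemma 4.4.** Let the graph be hidden and let $I$ have length $q>0$. Obtain $\mathcal P'$ by replacing $Q(U)$ with $\mu^*+\epsilon$, with probability $\frac12$, whenever $U\in I$. For even $t$ and $s\le t/2$,
$$\mathbb P\big(\text{no pull in rounds }(s,t]\text{ touches }I\big)\le\frac{2^{n(s)+1}R_t(\mathcal P')}{\epsilon t}+(1-q/2)^{n(t/2)-n(s)}.$$

**Proof of Theorem 4.2.** Each case uses finitely many alternatives $\mathcal P'$. By (1), there is a common $\eta>0$ such that
$$R_{2^j}(\mathcal P')=O(2^{(1-\eta)j})\qquad\text{uniformly for }\Lambda(T)\le j\le\log_2T.\tag{2}$$
For an integer $B$ chosen below, let $u_0=\Lambda(T)$ and $u_{k+1}=BF(u_k)$. By Lemma A.3, at least $(1-o(1))\Lambda(T)$ indices $k$ satisfy $u_k\le\log_2T$.

*Visible graph.* Fix $C\ne C^*$ and set $b=\eta\log2/(8z^2)$. Lemma 4.3, (2) and $F(j-1)/j\to\infty$ give
$$\mathbb P\big(O_C(2^j)\le bj\big)=O(2^{-\eta j/4})$$
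in the range of (2). By a union bound, with probability $1-o(1)$ we have $O_C(2^{u_k})>bu_k$ for every $k$ with $u_k\le\log_2T$.

Take $B\ge2/b$. On this event, we claim that $C$ is pulled at least $k+1$ times by round $2^{u_k}$. Only pulls in $C$ reveal rewards from $C$, so the claim holds for $k=0$. If it holds for all smaller indices, the first $k$ pulls in $C$ reveal at most
$$\sum_{i=0}^{k-1}F(u_i)=\frac1B\sum_{i=1}^ku_i\le\frac{2u_k}B\le bu_k$$
rewards. A further pull must therefore occur by round $2^{u_k}$, which proves the claim.

Now fix $\delta\in(0,\epsilon-\xi)$. The best available mean exceeds $\mu^*-\delta$ from an almost surely finite round on, and the law of this round does not depend on $T$. Each later pull in $C$ has $\rho_t\ge\mu^*-\max C-\delta>\xi$. Summing over $C\neq C^*$ and letting $\delta\downarrow0$ gives the bound $\kappa$.

*Hidden graph.* Fix $\delta>0$. By Lemma A.2, the intervals $\{u:|Q(u)-x|<\delta\}$, $x\in S$, have lengths bounded away from zero. We can therefore split $(0,1)$ into finitely many equal cells so that each of these intervals contains a cell. If a collection of pulls touches every cell, its means are $(\epsilon+\delta)$-dense.

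Take $B\ge2/\eta$ and consider a window $(s,t]=(2^{u_k},2^{u_{k+1}}]$ with $t\le T$. Here $n(s)=u_{k+1}/B$ and $n(t/2)\ge4(u_{k+1}-1)$. By Lemma 4.4, a given cell is untouched in this window with probability at most
$$O(2^{-\eta u_{k+1}/2})+(1-q/2)^{3u_{k+1}-4}.$$
This is $o(1)$ uniformly in $k$, because $u_{k+1}\ge\Lambda(T)$. So with probability $1-o(1)$, every cell is touched and the best available mean exceeds $\mu^*-\delta$ throughout the window.

On this event, choose a minimal $(\epsilon+\delta)$-dense subset of the pulled means. It has at most $A$ points. Since $\rho\mathbf 1\{\rho>\xi\}\ge\rho-\xi$, the window contributes at least $\gamma_{\epsilon+\delta}-A(\delta+\xi)$. Sum over the windows and let $\delta\downarrow0$.

If $S$ is finite, use the preimages of its points under $Q$ as cells. The pulled means are then $\epsilon$-dense, and $\gamma_\epsilon$ replaces $\gamma_{\epsilon+\delta}$. ∎

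When $S$ is finite, all the alternatives above have finite support. The bounds then also apply to any horizon-dependent policy whose regret is $O(\Lambda(T))$ on every finitely supported distribution.

### 4.2 Climb-and-Audit

The algorithm keeps a *leader* $a$ and pulls it in almost every round. Side observations let the leader climb to the top of its component. Rare *audits* check whether a better component exists. An audit averages rewards across arms, so a single pull measures a whole neighborhood. The algorithm does not use $T$, $\epsilon$ or $\mathcal P$.

**Schedule.** Epoch $j$ consists of rounds $2^j,\dots,2^{j+1}-1$. Audit $k$ takes place at the start of epoch $j_k$. Lemma A.4 constructs an increasing sequence with
$$\theta_k:=\big(j_{k+1}/F(j_k)\big)^{1/3}\to0,\qquad\#\{k:j_k\le\log_2T\}\le(1+o(1))\Lambda(T).\tag{3}$$

**Calibration.** Fix a list of pulls made of stages $r=1,2,\dots$. Stage $r$ pulls each of the arms $1,\dots,r$ exactly $r$ times. One pull from this list is executed in each audit whose index is a perfect square. The required arms are available, since stage $r$ is executed in audits $k\ge r$ and $F(j_k)\ge k$. A completed stage $r$ reveals $G_r$ and gives an $r$-sample average $\hat\mu(i)$ for each $i\le r$.

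**Algorithm 1: Audit $k$.** Only the first $m=F(j_k)$ arms are considered.

1. If $k$ is a perfect square, make the next calibration pull. Let $r$ be the last completed stage.
2. Pull each arm of the following set $D_k$ once.
   - *Visible graph:* an arm with the largest $\hat\mu$ in each component of $G_r$.
   - *Hidden graph:* an inclusion-minimal dominating set of $G_r$ that minimizes $\sum_{i\in D}(\max_{i'\le r}\hat\mu(i')-\hat\mu(i))$.
3. Complete the inspection.
   - *Visible graph:* pull one arm in each component of $G_m$ that $D_k$ misses.
   - *Hidden graph:* while more than $mr^{-1/3}$ arms are unobserved in Steps 2–3, pull one of them.
4. Pull the leader once.
5. The *score* of a pull in Steps 2–4 is the average of the rewards it revealed among the first $m$ arms. If the highest score exceeds that of Step 4 by more than $2\theta_k$, the arm with the highest score becomes the leader.

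**Algorithm 2: Climb-and-Audit.** Start with $a=1$. In each epoch $j=0,1,\dots$:

1. If $j=j_k$, perform audit $k$, abandoning it if the epoch ends first.
2. Start a new *run*. In each remaining round of the epoch, do the following.
   - Pull $a$.
   - For each observed arm $i$, let $s_i$ be the number of rounds of the current run in which it was observed. Let $Y(i)$ be the average of $X_t(i)-X_t(a)$ over those rounds.
   - If $Y(i)>4\sqrt{2j/s_i}$ for some $i$, make one such arm the leader and start a new run.

#### 4.2.1 Regret Analysis of Climb-and-Audit

**Theorem 4.5.** Let rewards be $\frac12$-subGaussian and let $\mathcal P$ have compact support. Put $c=\kappa$ if the graph is visible and $c=\gamma_\epsilon$ if it is hidden. Climb-and-Audit satisfies the following bounds.

(a) $R_T^\xi\le(c+o(1))\Lambda(T)$ for every $\xi>0$.

(b) $R_T\le(c+o(1))\Lambda(T)$ if $\mu^*$ is an isolated point of $S$.

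(c) $R_T=O(\sqrt T\log^{3/2}T)$, so the policy is admissible. If $n(2t)=O(n(t))$, then $R_T=O(\sqrt{T\log T})$.

**Proof sketch.** An audit fails with a probability much smaller than the inverse of the time until the next one. After a successful audit, the leader lies in $C^*$, and climbing cannot take it out. Consequently the leader is more than $\xi$ below $\mu^*$ for only $O(1)$ rounds in expectation. Calibration takes $O(\sqrt{\Lambda(T)})$ pulls and reduces the cost of an audit to $c+o(1)$. The full proof is in Appendix D.

Theorems 4.2 and 4.5 together answer the question of the introduction.

**Corollary 4.6.** Let one arm arrive per round, let rewards be Gaussian, and let $\mu^*$ be isolated in $S$. The optimal regret of admissible policies is
$$(\kappa+o(1))\log^*T\quad\text{with a visible graph},\qquad(\gamma_\epsilon+o(1))\log^*T\quad\text{with a hidden graph}.$$
The second formula holds for every $\epsilon$ if $S$ is finite, and for all but countably many $\epsilon$ otherwise.

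For example, take $S=\{0,0.1,0.2,0.3,1\}$ and $\epsilon=0.15$. With a visible graph it is enough to inspect level $0.3$, and $\kappa=0.7$. With a hidden graph the cheapest inspection uses levels $0.1$ and $0.3$, and $\gamma_\epsilon=1.6$. The probabilities of the five levels do not affect either constant.

For $\mathcal P=U(0,1)$, placing dominating points greedily from the left gives $\underline\gamma_\epsilon=\gamma_\epsilon=\sum_{i\ge1}(1-(2i-1)\epsilon)_+$. With a hidden graph, this is the coefficient of $\log^*T$ in the optimal lenient regret, up to an error of at most $A\xi$.

## 5 Slow Ballooning Environments

The requirement that the arms outnumber $\log t$ cannot be dropped.

**Theorem 5.1.** Let $n(t)=\lceil(\log_2t)^\beta\rceil$ for $t\ge2$, with $0<\beta<1$, and let rewards be Gaussian. Consider a horizon-free policy whose regret on each compactly supported distribution is $O(T^{1-\eta})$, for some $\eta>0$ that may depend on the distribution. If $\kappa>0$, then
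$$R_T(\mathcal P)=\begin{cases}\Omega\big((\log T)^{1-\beta}\big)&\text{if the graph is visible},\\ \Omega\big((\log T)^{\max\{\beta,1-\beta\}}\big)&\text{if the graph is hidden}.\end{cases}$$

**Proof.** Fix $C\ne C^*$. An arm of $C^*$ arrives in an almost surely finite round, and each later pull in $C$ costs at least $\epsilon$.

Let $t$ be the largest power of two not exceeding $T$. By Lemma 4.3, for a small $b>0$ we have $O_C(t)>b\log_2t$ with probability $1-o(1)$. Each pull reveals at most $n(t)$ rewards. This gives $\Omega((\log T)^{1-\beta})$ in both models.

For a hidden graph, let $I=Q^{-1}(C)$, so that a pull touching $I$ lies in $C$. Arm $i\ge2$ arrives in round $\tau_i=\lfloor2^{(i-1)^{1/\beta}}\rfloor+1$, and the windows $[\tau_i,2\tau_i]$ are eventually disjoint. Apply Lemma 4.4 with $s=\tau_i-1$ and $t=2\tau_i$. Since $2^{n(s)}=t^{o(1)}$, the window contains a pull in $C$ with probability at least $\mathcal P(C)/2-o(1)$. At least $n(T)-O(1)$ windows end by round $T$, which gives $\Omega((\log T)^\beta)$. ∎

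With a hidden graph, the exponent in this lower bound tends to $1$ as $\beta\uparrow1$. Yet for every $\beta>1$, Theorem 4.5(b) gives $O(\log\log\log T)$ when $\mu^*$ is isolated.

## 6 Conclusion

Under similarity feedback, a growing supply of arms reduces the cost of exploration from $\log T$ to $\log^*T$. Each inspection costs one pull per component when the graph is visible, and a cheapest dominating set when it is hidden.

The results are asymptotic for a fixed, compactly supported $\mathcal P$ and are not uniform in $\mathcal P$. When $\mu^*$ is not isolated, our $\log^*T$ upper bound concerns only the lenient regret. We have not proved upper bounds matching Theorem 5.1.

## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
- S. Assadi, C. Wang. Exploration with limited memory. STOC, 2020.
- S. Buccapatnam, A. Eryilmaz, N. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS, 2014.
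- S. Caron, B. Kveton, M. Lelarge, S. Bhagat. Leveraging side observations in stochastic bandits. UAI, 2012.
- R. Combes, A. Proutière. Unimodal bandits: regret lower bounds and optimal algorithms. ICML, 2014.
- R. Degenne, E. Garcelon, V. Perchet. Bandits with side observations: bounded vs. logarithmic regret. arXiv:1807.03558, 2018.
- R. de Heide, J. Cheshire, P. Ménard, A. Carpentier. Bandits with many optimal arms. NeurIPS, 2021.
- G. Ghalme, S. Dhamal, S. Jain, S. Gujar, Y. Narahari. Ballooning multi-armed bandits. Artificial Intelligence, 2021.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS, 2011.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.
- N. Merlis, S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
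- H. Qi, F. Guo, L. Zhu. Graph feedback bandits with similar arms. UAI, 2024. arXiv:2405.11171.
- H. Qi, F. Guo, L. Zhu, Q. Zhang. Graph feedback bandits on similar arms: with and without graph structures. arXiv:2501.14314, 2025.
- H. Robbins. Some aspects of the sequential design of experiments. Bulletin of the AMS, 1952.
- X. Xu, S. Vakili, Q. Zhao, A. Swami. Multi-armed bandits on partially revealed unit interval graphs. arXiv:1802.04339, 2018.
- D. Zheng, X. Xu, Y. Yang. Multi-armed bandits with arriving arms. arXiv:2606.09002, 2026.

## Appendix A. Facts and Lemmas

**Lemma A.1 (standard).** The average of $s$ independent $\frac12$-subGaussian variables exceeds $x$ in absolute value with probability at most $2e^{-2sx^2}$. The same bound holds for the probability that the empirical distribution function of $s$ i.i.d. samples differs somewhere from the true one by more than $x$ (Massart, 1990).

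**Lemma A.2.** For each $\delta>0$ there is $p>0$ such that $\mathcal P((x-\delta,x+\delta))\ge2p$ for all $x\in S$. With probability $1-O(e^{-pm/4})$, all these intervals contain at least $pm$ of the first $m$ means.

*Proof.* Cover $S$ by finitely many open intervals of radius $\delta/2$ centered in $S$, and let $2p>0$ be their smallest mass. Each $(x-\delta,x+\delta)$ contains one of them. Apply the multiplicative Chernoff bound to each interval of the cover. ∎

The next two lemmas use the following consequence of Assumption 3.1:
$$F(u)/F(v)\le u/v\qquad(v_0\le u\le v).\tag{4}$$

**Lemma A.3.** Fix an integer $B\ge1$. If $u_0=\Lambda(T)$ and $u_{k+1}=BF(u_k)$, then $\#\{k:u_k\le\log_2T\}\ge(1-o(1))\Lambda(T)$.

*Proof.* Let $l_0$ be the least index with $v_{l_0}\ge u_0$. Then $l_0\to\infty$ as $T\to\infty$, and $l_0\le1+\log_4\Lambda(T)$. Fix an integer $d\ge1$. For large $T$, we have $v_{l+1}\ge B^dv_l$ for all $l\ge l_0$.

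Suppose $u_k\le v_l$ with $l\ge l_0$. Induction using (4) gives
$$u_{k+i}/v_{l+1+i}\le B^{i-d}\qquad(0\le i\le d).$$
In particular $u_{k+d}\le v_{l+d+1}$. Hence $u_{hd}\le v_{l_0+h(d+1)}$ for every $h\ge0$, and the count is at least $d\lfloor(\Lambda(T)-1-l_0)/(d+1)\rfloor$. Since $d$ is arbitrary, the lemma follows. ∎

**Lemma A.4.** There is an increasing integer sequence $(j_k)$, depending only on $n$, that satisfies (3).

*Proof.* Start with $j_1=v_1$. Whenever the last entry is $x_0=v_{l+1}$, let $d\ge2$ be the largest integer with $d^d\le v_{l+1}/v_l$, and append the block
$$x_i=d^{\,d-i}v_{l+i},\qquad i=1,\dots,d.$$
The block ends at $v_{l+d}$, so the construction continues, and the block lengths $d$ tend to infinity. The sequence increases because $x_{i+1}/x_i\ge d^{d-1}$ for $0\le i<d$.

For $0\le i<d$ we have $x_i\ge d^{d-i}v_{l+i}$. So (4) gives $F(x_i)\ge d^{d-i}v_{l+i+1}=d\,x_{i+1}$, and thus $\theta_k\to0$.

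Give the appended entry $x_i$ the label $l+i$. An entry that is at most $\log_2T$ has label less than $\Lambda(T)$. Labels increase by one at each step, except for one repetition between consecutive blocks. As the block lengths tend to infinity, there are $o(\Lambda(T))$ such repetitions. ∎

## Appendix B. Proof of Proposition 4.1

(1) No edge crosses a gap of length at least $\epsilon$. Only finitely many gaps are longer than $\epsilon/2$. So there is $\delta_0\in(0,\epsilon/4)$ such that every gap shorter than $\epsilon$ is shorter than $\epsilon-2\delta_0$.

Let $V$ be finite and $\delta_0$-dense. It meets every piece. Let $x<y$ be consecutive points of $V$ in one piece. If $y-x\ge\epsilon$, then $[x+\delta_0,y-\delta_0]$ misses $S$, which contradicts the choice of $\delta_0$. Hence $V$ is connected within each piece. Any two points of $S$ can be added to $V$, so the pieces are the components of $S$.

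(2) Points of an independent set are at least $\epsilon$ apart. Now let $x_1<x_2<\cdots$ be a minimal dominating set. If $x_{i+2}-x_i<2r$, the interval around $x_{i+1}$ is covered by those around $x_i$ and $x_{i+2}$, contradicting minimality. So the set has at most $2(W/(2r)+1)\le A$ points.

(3) The function $r\mapsto\gamma_r$ is finite and nonincreasing, so it has countably many discontinuities. ∎

## Appendix C. Proofs of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** Draw the means from $\mathcal P$. Under the alternative law $\mathbb P'$, add $z$ to the rewards of the arms in $C$. Their means become at least $\mu^*+\epsilon$, and the graph is unchanged.

Condition on the means and on the internal randomness of the policy. Let $L_t$ be the likelihood ratio $d\mathbb P/d\mathbb P'$ of the history up to round $t$. Each reward observed from $C$ contributes a factor whose square has $\mathbb P'$-mean $e^{4z^2}$. Therefore $L_t^2e^{-4z^2O_C(t)}$ is a $\mathbb P'$-martingale with mean one.

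Let $E$ be the event that $O_C(t)\le x$ and that an arm of $C$ arrives by round $t/2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E)=\mathbb E'[L_t\mathbf 1_E]\le\sqrt{\mathbb E'[L_t^2\mathbf 1_E]\,\mathbb P'(E)}\le e^{2z^2x}\sqrt{\mathbb P'(E)}.$$
On $E$, at least $t/2-x\ge t/4$ pulls in rounds $(t/2,t]$ lie outside $C$. Each costs at least $\epsilon$ under the alternative, so $\mathbb P'(E)\le4R_t(\mathcal P')/(\epsilon t)$. Adding the probability that no arm of $C$ arrives by round $t/2$ proves the lemma. ∎

**Proof of Lemma 4.4.** Give each arm an independent fair coin. Call arm $i$ *moved* if $U_i\in I$ and its coin shows heads. Run the policy twice with the same $U_i$, noise and internal randomness. The first execution uses the means $Q(U_i)$. The second gives the moved arms mean $\mu^*+\epsilon$, so its means are i.i.d. from $\mathcal P'$.

Let $E_0$ be the event that the first $n(s)$ coins show tails. Let $E_1$ be the event that the first execution does not touch $I$ in rounds $(s,t]$ and that some arm with index in $(n(s),n(t/2)]$ is moved. These events are independent, and $\mathbb P(E_0)=2^{-n(s)}$.

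On $E_0\cap E_1$, the executions agree through round $s$ because no available arm is moved. They then agree through round $t$ by induction. Indeed, the pulled arm does not touch $I$, so it is not moved and it reveals no arm with $U_i\in I$ in the first execution. It reveals no moved arm in the second execution either, since $\mu^*+\epsilon$ is at distance at least $\epsilon$ from $S$. The feedback is therefore identical.

On this event, the second execution loses at least $\epsilon$ in every round of $(t/2,t]$. Hence
$$R_t(\mathcal P')\ge\frac{\epsilon t}2\,2^{-n(s)}\Big(\mathbb P(\text{no pull in }(s,t]\text{ touches }I)-(1-q/2)^{n(t/2)-n(s)}\Big).$$
Rearranging proves the lemma. ∎

## Appendix D. Proof of Theorem 4.5

The arms pulled in Step 3 of an audit form an independent set. By Proposition 4.1, an audit therefore has at most $2A+2$ pulls, and every audit beyond a deterministic index is completed. The stage $r=r_k$ is deterministic, satisfies $r\le m$, and tends to infinity.

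### D.1 Audits

Call an audit *successful* if it ends with the leader in $C^*$ and does not lower the leader's mean.

**Lemma D.1.** For large $k$, audit $k$ is successful with probability at least $1-4^{-j_{k+1}}$.

*Proof.* For $i\le m$, let $N_i$ be its closed neighborhood in $G_m$, and let $\nu(i)$ be the average of the means in $N_i$. We use two properties of $\nu$.

- If $\mu(i)\le\mu(i')$, then $\nu(i)\le\nu(i')$. Indeed, the means in $N_{i'}\setminus N_i$ exceed all those in $N_i$, and the means in $N_i\setminus N_{i'}$ are below all those in $N_{i'}$. So the average over $N_i\cup N_{i'}$ is at least $\nu(i)$ and at most $\nu(i')$.
- If $\mu(i')\in C^*$ and $\mu(i)\notin C^*$, then $\nu(i')\ge\nu(i)+\epsilon$. This follows from Proposition 4.1(1).

Apply Lemma A.2 with $\delta=\epsilon$. Outside an event of probability $O(e^{-pm/4})$, every $N_i$ contains at least $pm$ arms, and so does $C^*$. Steps 2–3 then pull an arm of $C^*$. With a visible graph this is immediate. With a hidden graph it holds once $r^{-1/3}<p$, because some arm of $C^*$ must then be observed.

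Given such means and the past, the score of a pull of $i$ differs from $\nu(i)$ by more than $\theta_k$ with probability at most $2e^{-2pm\theta_k^2}$. We have $m\theta_k^2=j_{k+1}/\theta_k$ and $\theta_k\to0$. So for large $k$, all the exceptional events have total probability at most $4^{-j_{k+1}}$.

Outside these events, a change of leader strictly increases $\nu$, and hence increases the mean. In particular, a leader in $C^*$ stays there. If the leader is outside $C^*$ and $4\theta_k<\epsilon$, the highest score belongs to an arm of $C^*$. It exceeds the leader's score by at least $\epsilon-2\theta_k>2\theta_k$, so that arm becomes the leader. ∎

**Lemma D.2.** The expected sum of $\mu^*-\mu(i)$ over the pulls in Steps 2–3 of audit $k$ is at most $c+o(1)$.

*Proof.* The sum is at most $2AW$, so it suffices to bound it on events whose probability tends to one. Fix a small $\delta>0$. By Lemmas A.1 and A.2, with probability tending to one the first $r$ means are $\delta$-dense and $|\hat\mu(i)-\mu(i)|\le\delta$ for all $i\le r$.

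*Visible graph.* For $\delta\le\delta_0$, the components of both $G_r$ and $G_m$ correspond to those of $S$. Step 3 is therefore empty. The arm chosen in component $C$ has mean at least $\max C-3\delta$, so the sum is at most $\kappa+3A\delta$. Let $\delta\downarrow0$.

*Hidden graph.* Fix a finite $\epsilon$-dense $D\subseteq S$. By compactness, $\max_{x\in S}\operatorname{dist}(x,D)<\epsilon$. For small $\delta$, replacing each point of $D$ by one of the first $r$ means within distance $\delta$ thus gives a dominating set of $G_r$. Passing to a minimal subset cannot increase its estimated cost. Every estimated gap is within $3\delta$ of the true gap, so
$$\sum_{i\in D_k}(\mu^*-\mu(i))\le\sum_{x\in D}(\mu^*-x)+4|D|\delta+3A\delta.$$

It remains to control Step 3. The real numbers at distance at least $\epsilon$ from all means in $D_k$ form at most $A+1$ intervals. None contains any of the first $r$ means. By Lemma A.1 and $m\ge r$, with probability tending to one the empirical measures of the first $r$ and the first $m$ means differ by at most $r^{-2/5}$ on every interval. The fraction of arms unobserved after Step 2 is then at most $(A+1)r^{-2/5}$. This is at most $r^{-1/3}$ for large $k$, so Step 3 is empty. Let $\delta\downarrow0$ and take the infimum over $D$. ∎

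### D.2 Climbing

Put $w_j(s)=\sqrt{2j/s}$. Let $\mathcal E_j$ be the event that, for every arm $i\le2^{j+1}$ and every interval of rounds within epoch $j$, the average of $Z_t(i)$ over the interval is at most $w_j(s)$ in absolute value, where $s$ is its length. By Lemma A.1,
$$\mathbb P(\mathcal E_j^c)\le2^{j+1}\cdot4^j\cdot2e^{-4j}\le4^{1-j}.$$

**Lemma D.3.** Let $j\ge\max\{1,\epsilon^2\}$ and suppose $\mathcal E_j$ holds. Climbing in epoch $j$ never lowers the leader's mean. If an arm $i'$ has $\mu(i')-\mu(a)=g\in(0,\epsilon)$, then it is available in at most $73j/g^2$ rounds of the current run. If it is available from the start of the run and the run ends with a change of leader, the leader's mean increases by more than $g/4$.

*Proof.* The rounds of a run in which $i$ is observed are consecutive. So $Y(i)$ is within $2w_j(s_i)$ of $\mu(i)-\mu(a)$, and a change to $i$ increases the mean by more than $2w_j(s_i)$.

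Once $s_{i'}>72j/g^2$, we have $g>6w_j(s_{i'})$, and a change is triggered. Thus $s_{i'}\le72j/g^2+1\le73j/g^2$. If $i'$ is available from the start, this bounds every $s_i$. The increase then exceeds $2g\sqrt{2/73}>g/4$. ∎

Fix $\xi\in(0,\epsilon)$. If $x\in C^*$ and $x\le\mu^*-\xi$, a path from $x$ to $\mu^*$ provides $y\in S$ with $0<y-x<\epsilon$. The continuous function
$$x\mapsto\max_{y\in S}\min\{y-x,\ \epsilon-(y-x)\}$$
is therefore positive on the compact set of such $x$. Let $2g_0>0$ be a lower bound for it there.

Call epoch $j$, with $j_k\le j<j_{k+1}$, *good* if $\mathcal E_j$ holds, the first $F(j)$ means are $g_0$-dense, and audit $k$ was successful. By Lemmas A.2 and D.1 and $F(j)/j\to\infty$, epoch $j$ fails to be good with probability $O(4^{-j})$.

Climbing moves the leader only along edges, whatever the noise. So in a good epoch the leader lies in $C^*$ during all climbing rounds. While $\mu^*-\mu(a)>\xi$, some arm available from the start of the epoch exceeds the leader by an amount in $(g_0,\epsilon)$. By Lemma D.3, each such run lasts at most $73j/g_0^2$ rounds and gains more than $g_0/4$. After $O(j)$ climbing rounds, the leader is therefore within $\xi$ of $\mu^*$, and it stays there for the rest of the epoch. For all $j$ beyond some constant $J$, this happens before the epoch ends.

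Call epoch $j>J+1$ *settled* if epochs $j-1$ and $j$ are both good. A successful audit does not lower the leader's mean, so
$$\mu(a)\ge\mu^*-\xi\quad\text{throughout every settled epoch}.\tag{5}$$
The expected total number of rounds in unsettled epochs is at most
$$O(1)+\sum_j2^j\,O(4^{-j})=O(1).\tag{6}$$

### D.3 Regret Bounds

**Parts (a) and (b).** Since $R_T^\xi$ is nonincreasing in $\xi$, we may assume $\xi<\epsilon$. By (5) and (6), pulls of the leader, including those in Step 4 of an audit, contribute $O(1)$ to $R_T^\xi$. If $\mu^*$ is isolated, choose $\xi$ so that $S\cap[\mu^*-\xi,\mu^*]=\{\mu^*\}$. These pulls then contribute $O(1)$ to $R_T$ as well.

Let $K_T\le(1+o(1))\Lambda(T)$ be the number of audits started by round $T$. Calibration costs at most $W\sqrt{K_T}$. Since $\rho_t\le\mu^*-\mu(i_t)$, Lemma D.2 bounds the total cost of Steps 2–3 by $(c+o(1))K_T$. This proves (a) and (b).

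**Part (c).** Take $\xi=\epsilon/2$. Audits and unsettled epochs cost $O(\Lambda(T))=O(\log\log T)$. Let $H_j$ count the arms with index in $(F(j),F(j+1)]$ whose mean exceeds all earlier means. Arm $i$ has this property with probability at most $1/i$, so
$$\mathbb EH_j\le\log\big(F(j+1)/F(j)\big).$$

Split the climbing rounds of a settled epoch $j$ into at most $1+H_j$ stretches on which the best available mean is constant. Split each stretch into pieces at the changes of leader. On a piece, $\rho_t$ equals a constant $g$, and $g\le\epsilon/2$ by (5). If $g>0$, Lemma D.3 shows that the piece costs at most $73j/g$.

Every piece after the first in a stretch starts a new run. By Lemma D.3, the following piece then has a gap less than $\frac34$ of its own. For any $\lambda>0$, the pieces of one stretch with $g>\lambda$ therefore cost at most $(1+4)\cdot73j/\lambda$. With $\lambda=\sqrt{j2^{-j}}$, the climbing rounds of the epoch cost at most
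$$2^j\lambda+\frac{365\,j(1+H_j)}{\lambda}\le366(1+H_j)\sqrt{j2^j}.$$

Finally, sum over $j\le\log_2T$. In general $\sum_j\mathbb EH_j\le\log(2T)$, which gives $O(\sqrt T\log^{3/2}T)$. If $n(2t)=O(n(t))$, then $\mathbb EH_j=O(1)$, and the sum is $O(\sqrt{T\log T})$. ∎
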